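\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eeu}{\mathrm{EEU}}

\parskip\smallskipamount

\title{The number of de-rating curves needed to value\\ energy storage fleets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Cruise and Zachary showed how to value a marginal energy store by a
  single number, its equivalent firm capacity.  We determine how far
  such additive valuation extends to whole fleets, in their
  continuous-time model without recharging.  Each store is credited
  with $k$ numbers, each equal to its power times an arbitrary function
  of its duration, and only the $k$ totals are retained.  The functions
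  may depend on the distribution of demand.  For fleets of bounded
  total power, and in the worst case over that distribution, the least
  possible error in expected energy unserved (EEU) is $k^{-5/3+o(1)}$.
  Sampling the fleet's cumulative storage profile at $k$ optimally
  chosen times gives only $k^{-3/2+o(1)}$, while for deterministic
  demand the error is $O(k^{-2})$.  Suppose further that peak demand
  lasts for at least a fixed fraction $\theta\le1/2$ of the period.
  Then enforcing an EEU standard with over-procurement by a factor of
  at most $1+\delta$ takes $\delta^{-3/5+o(1)}$ totals in the worst
  case, and $\exp(\Theta(\delta^{-1/2}))$ if each total must meet its
  own target.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Electricity capacity markets work by addition.  Each provider is
credited with its power multiplied by a \emph{de-rating factor}, and
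offers are accepted until the sum of the credits reaches a target.  For
a store the factor depends on its duration, i.e.\ on how long it can
run at full power.  As storage comes to supply a large share of
capacity, it becomes important to know how much is lost when a fleet is
described by one such sum, or by several.

Cruise and Zachary~\cite{CZ} study stores which cover a period of
shortfall without recharging.  They identify a policy which minimises
\emph{expected energy unserved} (EEU), and deduce a formula for the
\emph{equivalent firm capacity} (EFC) of a store which is small in
relation to the system.  Evans \emph{et al.}~\cite{ETA} express the
minimum unserved energy of an arbitrary fleet in terms of an entire
curve associated with that fleet; see also~\cite{ZTECA}.  Thus one
number suffices at the margin, and one function suffices in general.

Less is known between these extremes.  Zachary \emph{et
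  al.}~\cite{ZWD} base a theory of capacity markets on the local
additivity of EFCs, and point out that additivity fails for larger
changes.  Non-additivity is also discussed by Zhang \emph{et
  al.}~\cite{ZZSSX}.  Hanser, in models with recharging, proposes
separate marginal credits for power and for energy~\cite{H3}, and
exhibits fleets which agree in both totals but differ in unserved
energy~\cite{H4}.  These works concern particular ways of crediting
stores.  We know of no earlier bound which applies to all of them, or
which says how many totals are needed for a given accuracy.

The present paper answers this question for the model of~\cite{CZ},
which we recall in Section~\ref{sec:model}.  In
Section~\ref{sec:upper} we show that, for any given distribution of
demand, $k$ suitable totals determine the EEU of every fleet of bounded
power to within $O(k^{-5/3})$.  In Section~\ref{sec:lower} we prove our
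main result, that the exponent $5/3$ cannot be improved.  The two bounds
differ by a factor of at most $e^{C\sqrt{\log k}}$.  The same arguments
show that the natural approach, of recording the energy which the fleet
can deliver within each of $k$ well chosen lengths of time, has
worst-case exponent exactly $3/2$.  It is therefore not optimal, although
it achieves $O(k^{-2})$ when demand is deterministic.  In
Section~\ref{sec:markets} we consider a market which must guarantee an
EEU standard while over-procuring by a factor of at most $1+\delta$.
When peak demand lasts for a fixed fraction of the period, the
worst-case number of totals needed is $\delta^{-3/5+o(1)}$.  It rises to
$\exp(\Theta(\delta^{-1/2}))$ if the totals are bought as separate
products, each with its own target.  Section~\ref{sec:examples} gives
two examples.

Mathematically, a list of totals is a deterministic linear sketch; see
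Nelson \emph{et al.}~\cite{NNW} for such sketches and their relation to
Gelfand widths.  Our upper bounds use the width estimate of Kashin,
Garnaev and Gluskin~\cite{Kashin,GG} and a sampling idea of Clarkson and
Shor~\cite{CS}.  The main lower bound uses the graphs of Ruzsa and
Szemer\'edi~\cite{RS}, which are an established tool for lower bounds on
summaries of graphs (see, e.g.,~\cite{GKK}).  Here we encode such a
graph, together with a Cantor set, in the load duration curves of the
demand.

\section{Model}
\label{sec:model}

We take the period of shortfall to be $[0,1]$.  A \emph{demand process}
is a nonnegative, possibly random, function $(d(t),\,t\in[0,1])$ whose
integral has finite expectation.  Let $d^*$ be its nonincreasing
rearrangement (the load duration curve), and put
$D(t)=\int_0^t d^*(u)\,du$.  The function $D$ is concave and
nondecreasing.

A \emph{fleet} $S$ is a finite set of stores.  Store $i$ may supply
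energy at any rate up to its power $P_i$, subject to a total of at most
$E_i$, and may not recharge.  Its \emph{duration} is $h_i=E_i/P_i$.  The
\emph{profile} of the fleet is
\begin{equation}
  \label{eq:profile}
  F_S(t)=\sum_{i\in S}P_i\min(h_i,t),\qquad t\in[0,1].
\end{equation}
This is the integral of the storage profile of~\cite{CZ}, and is the
most energy which the fleet can supply in any set of times of total
length $t$.  Every concave, nondecreasing, piecewise linear $F$ with
$F(0)=0$ is the profile of a fleet.  We take one store for each
breakpoint $h$, with duration $h$ and power equal to the drop in slope
there, and one store of duration $1$ whose power is the final slope.  We
call this \emph{the fleet of} $F$.

By \cite[Theorem~1]{CZ}, a realisation of demand can be served in full
if and only if $D\le F_S$ on $[0,1]$.  By \cite[Theorem~2]{CZ}, one
policy, which needs no foresight, minimises unserved energy for every
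realisation.  The minimised EEU is therefore $\eeu(S)=\E U(F_S)$, where
\begin{equation}
  \label{eq:U}
  U(F)=\max_{t\in[0,1]}\bigl(D(t)-F(t)\bigr).
\end{equation}
This is a conjugate form of the formula of~\cite{ETA}.  To verify it,
note that at least $D(t)-F(t)$ is unserved during the time $t$ of
highest demand.  Conversely, if $U(F)>0$, cap the demand at the level
which removes energy $U(F)$.  The function $D$ is then replaced by one
which is linear on an initial interval and equals $D-U(F)$ thereafter.
By concavity of $F$ this lies below $F$, so the capped demand can be
served.

A \emph{scheme} of \emph{size} $k$ is a list of \emph{de-rating curves}
$\phi_1,\dots,\phi_k\colon(0,\infty)\to\R$.  No regularity or positivity
is required of them.  The \emph{totals} of a fleet are
\begin{equation}
  \label{eq:totals}
  A_j(S)=\sum_{i\in S}P_i\,\phi_j(h_i),\qquad j=1,\dots,k.
\end{equation}
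Proportionality to $P_i$ ensures that credits are unaffected when a
store is split into smaller stores of the same duration.  A table of
marginal EFCs per unit of power is a scheme of size one, and total power
together with total energy is a scheme of size two.  By
\eqref{eq:profile}, any fixed linear combination of values of $F_S$ is a
total.  A \emph{grid scheme} is one whose totals are simply
$F_S(t_1),\dots,F_S(t_k)$ for some times $t_j$.

Two fleets are \emph{indistinguishable} if all their totals agree.  On
any class of fleets, the least worst-case error with which EEU can be
estimated from the totals is half the supremum of $|\eeu(S)-\eeu(S')|$
over indistinguishable pairs in the class.  We therefore study such
pairs.  The scheme may always depend on the distribution of demand.
Throughout, $C$ and $c$ denote positive absolute constants whose values
may change from line to line.

\section{Estimation of EEU from totals}
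\label{sec:upper}

Recording a profile at $k$ equally spaced times determines it, and hence
the EEU, to within $O(1/k)$.  One can do better because an error in the
profile between two recorded times matters only if $D$ bends there.

We use the following result of Garnaev and Gluskin~\cite{GG}, which
sharpens that of Kashin~\cite{Kashin}.  For all positive integers $M$
and $q$ there are $q$ linear functionals on $\R^M$ such that every $x$
in their common kernel satisfies
\begin{equation}
  \label{eq:GG}
  \|x\|_2\le C\sqrt{\frac{\log(2+M/q)}{q}}\;\|x\|_1 .
\end{equation}

\begin{theorem}
  \label{thm:upper}
  For any demand process, any integer $k\ge1$ and any $P>0$, there is a
  scheme of size at most $6k$ such that any two indistinguishable
  fleets $S$, $S'$, each of total power at most $P$, satisfy
  \begin{displaymath}
    |\eeu(S)-\eeu(S')|\le\E\,|U(F_S)-U(F_{S'})|\le CPk^{-5/3}.
  \end{displaymath}
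  There is also a grid scheme of size at most $2k$ for which this holds
  with the right side replaced by $2Pk^{-3/2}$, or by $Pk^{-2}$ when
  the demand process is deterministic.
\end{theorem}

\begin{proof}
  By scaling we may take $P=1$.  Demand above the level $1$ is unserved
  by both fleets, so we may also assume $d\le1$.  Write $F=F_S$ and
  $G=F_{S'}$.  The functions $F$, $G$, $D$ and $\E D$ are all concave,
  with slopes in $[0,1]$.

  Divide $[0,1]$ at the multiples of $1/k$, and also at the points where
  the slope of $\E D$ crosses the levels $1/k,\dots,(k-1)/k$.  This
  gives at most $2k$ \emph{cells} $I$, each of length at most $1/k$.
  Let $\kappa_I$ be the total drop in the slope of $D$ in the interior
  of $I$, so that $\E\kappa_I\le1/k$.  The grid scheme records the
  profile at the ends of the cells, and so $F=G$ at these points.

  Put $\Delta_I=\max_I|F-G|$.  Clearly $\max_I(D-G)\le U(F)+\Delta_I$.
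  Further, $D$ exceeds its chord over $I$ by at most $\kappa_I/k$.  That
  chord minus $G$ is convex, and so is maximised at an end of $I$.
  Hence also $\max_I(D-G)\le U(F)+\kappa_I/k$.  By symmetry,
  \begin{displaymath}
    |U(F)-U(G)|\le\max_I\,\min(\Delta_I,\kappa_I/k).
  \end{displaymath}
  For deterministic demand this is at most $k^{-2}$.  In general it
  gives, for every $\eta>0$,
  \begin{equation}
    \label{eq:count}
    \E\,|U(F)-U(G)|\le\eta+k^{-2}\,\#\{I\colon\Delta_I>\eta\}.
  \end{equation}
  On an interval of length $\ell$ a concave function exceeds its chord
  by at most $\ell/4$ times its drop in slope.  Since $F$ and $G$ have
  the same chord over each cell, $\sum_I\Delta_I\le1/k$.  The claim for
  grid schemes follows on taking $\eta=k^{-3/2}$.

  We now add further totals.  For each $l\ge0$, divide every cell into
  $2^l$ equal parts.  For a function $f$, let $a_l(f)$ be the vector
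  which lists, for each part, the value of $f$ at its midpoint less the
  average of the values at its ends.  This vector has at most $2^{l+1}k$
  entries, and the chord bound gives $\|a_l(F-G)\|_1\le2^{-l}/k$.  For
  each $l$ with $2^l\le k$, apply to $a_l(F)$ the
  $q=\lceil2^{-l}k\rceil$ functionals of~\eqref{eq:GG}, and include the
  results among the totals.  This adds at most $4k$ totals, and ensures
  that
  \begin{displaymath}
    \|a_l(F-G)\|_2\le C\sqrt{l+1}\;2^{-l/2}k^{-3/2}.
  \end{displaymath}
  For $2^l>k$ the same estimate follows from
  $\|\cdot\|_2\le\|\cdot\|_1$.

  The piecewise linear interpolants of $F-G$ on these successively finer
  partitions start at zero and converge uniformly to $F-G$.  Hence
  $\Delta_I$ is at most the sum over $l$ of the largest absolute value
  of an entry of $a_l(F-G)$ belonging to $I$.  By the triangle
  inequality,
  \begin{displaymath}
    \Bigl(\sum_I\Delta_I^2\Bigr)^{1/2}
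    \le\sum_{l\ge0}\|a_l(F-G)\|_2\le Ck^{-3/2}.
  \end{displaymath}
  The right side of~\eqref{eq:count} is thus at most
  $\eta+Ck^{-5}\eta^{-2}$, and we take $\eta=k^{-5/3}$.
\end{proof}

\section{Indistinguishable fleets}
\label{sec:lower}

We now show that both exponents for stochastic demand in
Theorem~\ref{thm:upper} are best possible.  The last step of its proof
indicates what is required.  The two profiles must differ by about
$k^{-5/3}$ in about $k^{1/3}$ cells, and the maximum in~\eqref{eq:U} must
often be attained in one of these few cells.  The difficulty is that the
distribution of demand has to be fixed before the scheme, and hence
before we know which cells are available.

\begin{theorem}
  \label{thm:lower}
  For each $k\ge2$ there is a demand process with the following
  properties.  It has finitely many equally likely realisations, each a
  nonincreasing step function which is bounded by $1$ and constant on
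  $[0,1/2]$.  For every scheme of size $k$ there are indistinguishable
  fleets $S$, $S'$, each of total power at most $1$ and with all
  durations in $[1/2,1]$, such that
  \begin{displaymath}
    \eeu(S)=\frac18,\qquad
    \eeu(S')\ge\frac18+k^{-5/3}e^{-C\sqrt{\log k}}.
  \end{displaymath}
  There is another such process for which the same holds for every grid
  scheme of size $k$, with $5/3$ replaced by $3/2$.
\end{theorem}

\begin{proof}
  Let $N=2^n$, where $n\ge2$ is chosen below, and let
  $m=\lfloor N/3\rfloor$.  We have $N$ \emph{scenarios} $\omega$ and $N$
  \emph{blocks} $b$, both indexed by $\{0,\dots,N-1\}$.  We first work in
  convenient coordinates, and convert to time and energy in Step~5.

  \emph{Step 1: a graph.}  By Behrend's theorem~\cite{Behrend} there is
  a set $\Lambda\subseteq\{1,\dots,m\}$, of size $r\ge Ne^{-C\sqrt n}$,
  which contains no nontrivial three-term arithmetic progression.
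  Following~\cite{RS}, we join scenarios to blocks by the edges
  $(\omega,b)$ of the $m$ disjoint matchings
  \begin{displaymath}
    M_i=\{(i+a,\,i+2a)\colon a\in\Lambda\},\qquad i=1,\dots,m.
  \end{displaymath}
  Each $M_i$ is \emph{induced}, i.e.\ it contains every edge both of
  whose ends it covers.  Indeed, if $(i+a,\,i+2a')$ is an edge with
  $a,a'\in\Lambda$, then $2a'-a\in\Lambda$, and so $a=a'$.

  \emph{Step 2: positions and heights.}  For $0\le j<N$ with binary
  expansion $j=\sum_l j_l2^l$, put $\iota(j)=\sum_l j_l4^l$.  To each
  edge $(\omega,b)$ we assign the $N$ integer \emph{positions}
  \begin{equation}
    \label{eq:position}
    z=2bN^2+2\iota(\omega)+\iota(j),\qquad 0\le j<N.
  \end{equation}
  All positions are distinct, and those of block $b$ lie in
  $[2bN^2,(2b+1)N^2)$.  Let $Z$ be the set of positions, so that
  $|Z|=mrN$.  We add a reference position $o=-2N^3$, regarded as lying
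  in a block of its own.  Let $Z_\omega$ consist of $o$ and the
  positions of all edges at $\omega$.

  Let $\mathcal C=\{\iota(j)\colon0\le j<N\}$.  On $[0,\iota(N-1)]$
  define $\Psi$ by twice integrating
  \begin{displaymath}
    \Psi''(x)=-\operatorname{dist}(x,\mathcal C)^{-1/2},
    \qquad \Psi(0)=\Psi'(0)=0.
  \end{displaymath}
  For each $l<n$ there are $2^{n-l-1}$ values of $j$ whose binary
  expansion ends in exactly $l$ ones, and for these
  $\iota(j+1)-\iota(j)\le4^l$.  A gap of length $\ell$ in $\mathcal C$
  contributes $2\sqrt{2\ell}$ to $\int|\Psi''|$.  It follows that
  \begin{equation}
    \label{eq:Psi}
    -2nN\le\Psi'\le0,\qquad -2nN^3\le\Psi\le0.
  \end{equation}
  Put $Q(x)=-5nx^2/N$.  Give the position~\eqref{eq:position} the
  \emph{height} and \emph{slope}
  \begin{displaymath}
    y(z)=Q(z)+\Psi(\iota(j)),\qquad s(z)=Q'(z)+\Psi'(\iota(j)),
  \end{displaymath}
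  and put $y(o)=Q(o)$ and $s(o)=Q'(o)$.

  Let $\rho(u)=\max(\sqrt u,\,u/N)$.  We claim that, if $z$ and $z'$
  belong to the same edge or lie in different blocks, then
  \begin{equation}
    \label{eq:sep}
    y(z')\le y(z)+s(z)(z'-z)-u\rho(u),\qquad\text{where } u=|z'-z|.
  \end{equation}
  In the first case $u<N^2$.  The function $Q$ is concave, and since
  $\Psi''(x)\le-|x-\iota(j)|^{-1/2}$, the function $\Psi$ lies at least
  $\frac43u^{3/2}$ below its tangent at $\iota(j)$ at distance $u$ from
  that point.  This gives~\eqref{eq:sep}.  In the second case
  $u\ge N^2$, and by~\eqref{eq:Psi},
  \begin{displaymath}
    y(z')-y(z)-s(z)(z'-z)\le-5nu^2/N+2nN^3+2nNu\le-u^2/N.
  \end{displaymath}

  For a function $f$ on $[-3N^3,3N^3]$ define
  \begin{displaymath}
    V_\omega(f)=\max_{z\in Z_\omega}\bigl(y(z)-f(z)\bigr),\qquad
    V(f)=\frac1N\sum_\omega V_\omega(f).
  \end{displaymath}
  For $\xi\in\R^Z$, extend $\xi$ by zero to all the integers, and let
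  $p_\xi$ be its piecewise linear interpolant.  Put $\gamma=1/70$.  In
  the next two steps we show that, for any subspace $W\subseteq\R^Z$ of
  dimension at least $|Z|/2$, there are concave piecewise linear
  functions $f$ and $g$ such that
  \begin{equation}
    \label{eq:goal}
    g-f\in\{p_\xi\colon\xi\in W\},\qquad V(f)=0,\qquad
    V(g)\ge\frac{\gamma r}{8N}.
  \end{equation}

  \emph{Step 3: a perturbation in $W$.}  Let $\Pi$ be the orthogonal
  projection onto $W$; its trace is at least $|Z|/2$.  Fixing a matching
  $M_i$ and the index $j$ in~\eqref{eq:position} selects $r$ positions,
  and the sets so selected partition $Z$.  Hence one of them, $X$ say,
  has $\sum_{z\in X}\Pi_{zz}\ge r/2$.  This sum is the mean of
  $\langle\sigma,\Pi\sigma\rangle$ when $\sigma$ has independent uniform
  signs on $X$ and vanishes elsewhere.  Choose $\sigma$ attaining at
  least the mean, and put $\xi=\Pi\sigma\in W$.  Then
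  \begin{displaymath}
    \|\xi\|_2^2\le r,\qquad \sum_{z\in X}|\xi_z|\ge r/2.
  \end{displaymath}

  Let $e_b$ be the sum of $\xi_z^2$ over block $b$, taken as zero if the
  integer $b$ is not a block.  Call a block \emph{bad} if it lies in an
  interval $J$ of integers with $\sum_{b\in J}e_b>32|J|$.  A minimal
  family of such intervals covering the bad blocks covers no integer
  more than twice, so there are at most $r/16$ bad blocks.  Let $X'$ be
  the set of positions of $X$ which are not in bad blocks.  Since $X$
  meets each block at most once, the Cauchy--Schwarz inequality gives
  \begin{equation}
    \label{eq:mass}
    \sum_{z\in X'}|\xi_z|\ge r/2-\sqrt{r/16}\,\sqrt r=r/4.
  \end{equation}

  For integers $v$ put
  $\mu_v=\gamma(|\xi_{v-1}|+2|\xi_v|+|\xi_{v+1}|)$, and let
  \begin{displaymath}
    R(x)=-\frac12\sum_v\mu_v|x-v|.
  \end{displaymath}
  The slope of $R$ drops by $\mu_v$ at $v$, so both $R+\gamma p_\xi$ and
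  $R-\gamma p_\xi$ are concave.  Let $z\in X'\cup\{o\}$, let $z'$ be any
  other point of $Z\cup\{o\}$, and put $u=|z'-z|$.  Then
  \begin{displaymath}
    \sum_{|v-z|\le u}\xi_v^2\le96\max(1,u/N^2).
  \end{displaymath}
  For $z\in X'$ this holds because the block $b$ of $z$ is not bad, and
  the sum involves only blocks $b'$ with $|b'-b|\le u/N^2$.  For $z=o$
  it holds because $r\le N\le u/N^2$.  By the Cauchy--Schwarz inequality
  again,
  \begin{equation}
    \label{eq:window}
    \sum_{|v-z|<u}\mu_v\le4\gamma\sum_{|v-z|\le u}|\xi_v|
    \le4\gamma\sqrt{3u\cdot96\max(1,u/N^2)}\le\rho(u).
  \end{equation}

  \emph{Step 4: two concave functions.}  For each $z\in X'\cup\{o\}$ let
  $f_z$ be the sum of $R$ and an affine function, chosen so that
  $f_z(z)=y(z)$ and the right derivative of $f_z$ at $z$ is $s(z)$.
  By~\eqref{eq:window}, the slope of $f_z$ between $z$ and $z'$ differs
  from $s(z)$ by at most $\rho(u)$.  Comparison with~\eqref{eq:sep}
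  shows that
  \begin{equation}
    \label{eq:above}
    f_z(z')\ge y(z')
  \end{equation}
  whenever $z$ and $z'$ are equal, belong to the same edge, or lie in
  different blocks.  Let $f=\min_{z\in X'\cup\{o\}}f_z$.  This is $R$
  plus a minimum of affine functions, so $f$ and $f\pm\gamma p_\xi$ are
  concave and piecewise linear.

  Fix $z^*\in X'$, and let $\omega$ be its scenario.  Suppose that
  $z\in X'$ and $z'\in Z_\omega$ lie in the same block $b$.  Then
  $(\omega,b)$ is an edge both of whose ends are covered by the matching
  which defines $X$.  As that matching is induced, $z$ and $z'$ belong to
  the same edge.  Thus~\eqref{eq:above} holds for all
  $z\in X'\cup\{o\}$ and all $z'\in Z_\omega$.  It follows that $f\ge y$
  on $Z_\omega$, with equality at both $z^*$ and $o$.  Hence
  $V_\omega(f)=0$, and, since $p_\xi(o)=0$,
  \begin{displaymath}
    V_\omega(f+\gamma p_\xi)+V_\omega(f-\gamma p_\xi)-2V_\omega(f)
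    \ge\gamma|\xi_{z^*}|.
  \end{displaymath}
  Different points of $X'$ have different scenarios.  For every other
  scenario the left side is nonnegative, by convexity of $V_\omega$.
  Averaging and using~\eqref{eq:mass}, we find that
  $V(g)\ge V(f)+\gamma r/(8N)$ for one of the two functions
  $g=f\pm\gamma p_\xi$.  Adding the constant $V(f)$ to both $f$ and $g$
  gives~\eqref{eq:goal}.

  We also need bounds which do not depend on $W$.  We have
  $|y(z)|\le22nN^5$, $|s(z)|\le22nN^2$ and
  $\sum_v\mu_v\le4\gamma\sqrt{|Z|r}\le N^2$.  Hence on $[-3N^3,3N^3]$
  the functions $f$ and $g$ are bounded in absolute value by $CnN^5$,
  and their slopes by $CnN^2$.

  \emph{Step 5: the demand process and the fleets.}  Map $[-3N^3,3N^3]$
  onto $[1/2,1]$ by $t(x)=3/4+x/(12N^3)$, and let $\lambda=c/(nN^5)$.
  Define $F$ by
  \begin{displaymath}
    F(t(x))=\tfrac18+\tfrac14t(x)+\lambda f(x),
  \end{displaymath}
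  with $F(0)=0$ and $F$ linear on $[0,1/2]$.  Define $G$ from $g$ in the
  same way.  If the absolute constant $c$ is small enough, the slopes of
  $F$ and $G$ are within $1/10$ of $1/2$ on $[0,1/2]$, and within $1/10$
  of $1/4$ on $[1/2,1]$.  Thus $F$ and $G$ are concave and increasing.
  Their fleets $S$ and $S'$ have total power at most $1$ and durations in
  $[1/2,1]$.

  Let the scenarios be equally likely.  In scenario $\omega$, let $D$ be
  the least concave nondecreasing function with $D(0)=0$ and
  \begin{displaymath}
    D(t(z))\ge\tfrac14+\tfrac14t(z)+\lambda y(z),\qquad z\in Z_\omega,
  \end{displaymath}
  and let the demand be $d=D'$.  This process has the form stated in the
  theorem, and does not depend on $W$.  The difference $D-F$ is convex
  between the vertices of $D$, and nonincreasing after the last of them.
  So, again for small $c$, formula~\eqref{eq:U} gives
  $U(F)=\frac18+\lambda V_\omega(f)$, and similarly for $G$.
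  By~\eqref{eq:goal},
  \begin{equation}
    \label{eq:gap}
    \eeu(S)=\frac18,\qquad
    \eeu(S')\ge\frac18+\frac{\lambda\gamma r}{8N}
    \ge\frac18+N^{-5}e^{-C\sqrt n}.
  \end{equation}

  Now choose the least $n\ge2$ such that $mrN\ge2k$; then
  $N\le k^{1/3}e^{C\sqrt{\log k}}$.  Consider any scheme of size $k$.
  Adding $p_\xi$ to $f$ changes the powers of the stores of durations
  $t(v)$, for integers $v$, by amounts which are linear in $\xi$ and do
  not depend on $f$.  The resulting change in the totals is therefore a
  linear map from $\R^Z$ to $\R^k$.  Take $W$ to be its kernel, which has
  dimension at least $|Z|/2$.  Then $S$ and $S'$ are indistinguishable,
  and~\eqref{eq:gap} proves the first assertion.

  \emph{Step 6: grid schemes.}  Use the same graph, with the least
  $n\ge2$ such that $mr\ge4k$; then $N\le k^{1/2}e^{C\sqrt{\log k}}$.
  Give the edge $(\omega,b)$ the single position $2bN+\omega$, and put
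  \begin{displaymath}
    o=-2N^2,\quad y(z)=-z^2/N,\quad s(z)=-2z/N,\quad \rho(u)=u/N.
  \end{displaymath}
  Work on $[-3N^2,3N^2]$, with $t(x)=3/4+x/(12N^2)$.  Then
  \eqref{eq:sep} holds with equality.  Call a position $z$ \emph{free}
  if no time of the grid lies strictly between $t(z-1)$ and $t(z+1)$.  At
  most $2k\le|Z|/2$ positions are not free, so some matching has a set
  $X'$ of at least $r/2$ free positions.  Let $\xi$ be the indicator of
  $X'$.  Adding a multiple of $p_\xi$ changes no total, and
  \eqref{eq:mass} holds.  The bound~\eqref{eq:window} is now needed only
  for $z$ and $z'$ in different blocks.  In that case $u\ge N$, at most
  $3u/N$ points of $X'$ lie within distance $u$ of $z$, and so
  $\sum_{|v-z|<u}\mu_v\le12\gamma u/N\le\rho(u)$.  Step~4 therefore
  applies, and gives functions bounded by $CN^3$ with slopes bounded by
  $CN$.  The construction of Step~5, with $\lambda=c/N^3$, then gives a
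  difference in EEU of at least $N^{-3}e^{-C\sqrt n}$, as required.
\end{proof}

\begin{remark}
  Firm capacity changes EEU at a rate of at most $1$, the length of the
  period.  Hence the EFCs of the fleets $S$ and $S'$, each regarded as an
  addition to a system with no storage, differ by at least as much as
  their EEUs.  Theorem~\ref{thm:lower} is thus also a lower bound for any
  extension of the EFC formula of~\cite{CZ} which is computed from $k$
  totals, whether linearly or not.
\end{remark}

\begin{remark}
  These are worst-case results, and the process constructed above is not
  offered as a model of real demand.  Note also that, if demand is
  constant on each of $T$ equal periods, the $T$ totals $F_S(j/T)$
  determine EEU exactly.  The bounds concern schemes which are small in
  relation to the time resolution of the model.
\end{remark}

\section{Enforcement of a reliability standard}
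\label{sec:markets}

Theorem~\ref{thm:upper} bounds the absolute error in EEU, and so may say
little when loss of load is rare.  We now measure error instead by the
proportion of unnecessary storage which is bought.

Fix a \emph{standard} $\epsilon$ with $0<\epsilon<\eeu(\emptyset)$, and
call a fleet $S$ \emph{adequate} if $\eeu(S)\le\epsilon$.  Write
$\alpha S$ for the fleet obtained by multiplying every $P_i$ and $E_i$ by
$\alpha$.  A \emph{clearing rule} consists of a scheme and a set of
vectors of totals which are accepted; its size is that of the scheme.  It
is \emph{$\delta$-efficient} if it accepts only adequate fleets, and
accepts $(1+\delta)S$ whenever $S$ is adequate.  We no longer bound the
total power of a fleet.

In this section we fix $\theta\in(0,1/2]$ and assume that
\begin{equation}
  \label{eq:peak}
  d^* \text{ is almost surely constant on } (0,\theta),
\end{equation}
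i.e.\ that demand is at its (random) peak for a total time of at least
$\theta$.  Then $D-F$ is convex on $[0,\theta]$, and so
\begin{equation}
  \label{eq:U2}
  U(F)=\max_{t\in[\theta,1]}\bigl(D(t)-F(t)\bigr)^+.
\end{equation}
We use~\eqref{eq:U2} to define $U$ for constant functions also.  We write
$C_\theta$ for a constant which depends only on $\theta$.

\begin{theorem}
  \label{thm:market}
  Let $0<\delta\le1/2$.  For every demand process
  satisfying~\eqref{eq:peak} and every standard, there is a
  $\delta$-efficient clearing rule of size at most
  $C_\theta\,\delta^{-3/5}\log(1/\delta)$.  For some such process and
  standard, every $\delta$-efficient clearing rule has size at least
  $\delta^{-3/5}e^{-C\sqrt{\log(1/\delta)}}$.
\end{theorem}

\begin{proof}
  For the lower bound take $\epsilon=1/8$ and the process of
  Theorem~\ref{thm:lower}.  A $\delta$-efficient rule of size at most $k$
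  accepts $(1+\delta)S$, and hence also $(1+\delta)S'$.  Since
  $F_{S'}\le1$, we have $\eeu((1+\delta)S')\ge\eeu(S')-\delta$.  So no
  such rule exists if $k^{-5/3}e^{-C\sqrt{\log k}}>\delta$.  This gives
  the stated bound.

  For the upper bound it suffices to find a scheme such that
  $(1+\delta)S'$ is adequate whenever $S'$ is indistinguishable from an
  adequate fleet $S$.  We may then accept exactly the totals of the
  fleets $(1+\delta)S$ with $S$ adequate.  Write $F=F_S$ and $G=F_{S'}$.

  Adequate fleets exist, and each has
  $F(1)\ge\eeu(\emptyset)-\epsilon>0$.  Choose the unit of energy so that
  the infimum of $F(1)$ over them is $1$.  Then $\E U(2)\le\epsilon$.  Any
  profile satisfies $G\ge\theta G(1)$ on $[\theta,1]$, so any fleet with
  $G(1)\ge K:=2/\theta$ is adequate.  We include $F(1)$ among the totals,
  and may then assume that $1\le F(1)=G(1)\le K$.

  Replace each store of duration $h<\theta$ by one of duration $\theta$
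  with the same energy.  This does not change the profile on
  $[\theta,1]$.  A total of the modified fleet is a total of the original
  fleet, on setting $\phi(h)=(h/\theta)\phi(\theta)$ for $h<\theta$.  We
  may therefore assume that both fleets have total power at most
  $K/\theta$.

  Put $\eta=\theta\delta/8$.  Since $(1+\delta)G\ge G+8\eta$ on
  $[\theta,1]$, it is enough to ensure that
  \begin{equation}
    \label{eq:want}
    \E\,(U(G)-8\eta)^+\le\epsilon.
  \end{equation}
  Let $B=U(K+1)$ and $\beta=\epsilon-\E B$.  From $B\le(U(2)-1)^+$ and
  $\epsilon>0$ we obtain $\beta>0$.  We also have $B\le(U(F)-1)^+$.
  Using this and~\eqref{eq:U2},
  \begin{equation}
    \label{eq:B}
    \E\min(U(F),1)\le\beta,\qquad U(G)\le B+K+1.
  \end{equation}

  For each $n\in\{1,2,4,\dots\}$ with
  $\eta/(2\beta)\le n\le(K+1)/\beta$, take $n$ independent copies of $D$,
  with corresponding unserved energies $U_1,\dots,U_n$.  Their least
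  common concave majorant defines a demand process.  As profiles are
  concave, its unserved energy is $\max_iU_i$.  Apply
  Theorem~\ref{thm:upper} to this process, and include
  $C_\theta\,\delta^{-3/5}$ totals which guarantee that
  \begin{equation}
    \label{eq:maxima}
    \E\,\bigl|\max_{i\le n}U_i(F)-\max_{i\le n}U_i(G)\bigr|\le\eta.
  \end{equation}
  There are at most $C_\theta\log(1/\delta)$ values of $n$, so the scheme
  has the required size.

  Let $p=\Pb(U(G)>8\eta)$.  If $p\le\beta/(K+1)$, then~\eqref{eq:want}
  follows from the second inequality in~\eqref{eq:B}.  Otherwise put
  $q=\min(p,\beta/\eta)$.  One of the above values of $n$ then satisfies
  $1/(2q)<n\le1/q$.  Let $f$ and $g$ be the nonincreasing functions on
  $(0,1)$ with the same distributions as $U(F)$ and $U(G)$.  The two
  maxima in~\eqref{eq:maxima} are distributed as $f(Y)$ and $g(Y)$, where
  $Y$ is the minimum of $n$ independent uniform variables.  The monotone
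  coupling minimises mean absolute difference, so
  $\E|f(Y)-g(Y)|\le\eta$.  The density of $Y$ is at least $n/e$ on
  $(0,1/n)$, and therefore
  \begin{displaymath}
    \int_0^q|f-g|\le e\eta/n\le6\eta q.
  \end{displaymath}
  On $(0,q)$ we have $\min(g,1)\ge8\eta$.  Hence, by~\eqref{eq:B},
  $\beta\ge\int_0^q\min(f,1)\ge2\eta q$.  This rules out $q=\beta/\eta$,
  so $q=p$.  Finally,
  \begin{displaymath}
    \E\,(U(G)-8\eta)^+=\int_0^pg-8\eta p\le\int_0^pf\le\epsilon,
  \end{displaymath}
  which is~\eqref{eq:want}.
\end{proof}

The rule of Theorem~\ref{thm:market} considers the totals jointly.  A
market with several capacity products would more usually accept a fleet
when $A_j(S)\ge b_j$ for every $j$, for given targets $b_j$.  We say that
such a rule has \emph{separate targets}.  This restriction is very
costly.

\begin{theorem}
  \label{thm:targets}
  Let $\delta>0$ be sufficiently small.  For every demand process
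  satisfying~\eqref{eq:peak} and every standard, there is a
  $\delta$-efficient rule with separate targets of size at most
  $\exp(C_\theta\,\delta^{-1/2})$.  For some such process and standard,
  every $\delta$-efficient rule with separate targets has size at least
  $\exp(c\,\delta^{-1/2})$.
\end{theorem}

\begin{proof}
  For each random time $\tau$ with values in $\{0\}\cup[\theta,1]$ and
  $\E\tau>0$, put
  \begin{displaymath}
    \phi_\tau(h)=\frac{\E\min(h,\tau)}{\E\tau},\qquad
    b_\tau=\frac{\E D(\tau)-\epsilon}{\E\tau}.
  \end{displaymath}
  By~\eqref{eq:U2}, a fleet is adequate if and only if
  $\sum_iP_i\phi_\tau(h_i)\ge b_\tau$ for all $\tau$.  Each $\phi_\tau$
  vanishes at $0$, is concave with Lipschitz constant at most $1/\theta$,
  is linear on $[0,\theta]$, and equals $1$ on $[1,\infty)$.  By
  Bronshtein's theorem~\cite{Bronshtein}, a uniformly bounded and
  uniformly Lipschitz family of concave functions on $[0,1]$ can be split
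  into $\exp(O(\eta^{-1/2}))$ classes of uniform diameter at most $\eta$.
  Take $\eta=\theta\delta$.  Since $\phi_\tau\ge\theta$ on $[\theta,1]$,
  curves in the same class then agree everywhere to within a factor
  $1+\delta$.  For each class use the infimum of its curves, with the
  supremum of its $b_\tau$ as the target.  A fleet which meets these
  targets is adequate, and $(1+\delta)S$ meets them if $S$ is adequate.

  For the lower bound let $M$ be the largest multiple of $32$ such that
  $2048M^2\delta\le1$.  Put $\eta=1/(64M^2)$, $H(t)=t-t^2/4$ and
  $t_i=1/2+i/(2M)$ for $i=1,\dots,M$.  With probability $1/M$ each, let
  the demand equal $H(t_i)/t_i$ on $[0,t_i]$ and zero thereafter.  For
  $y\in[-2,2]^M$, interpolate linearly between the origin and the points
  $(t_i,H(t_i)+\eta y_i)$.  The choice of $\eta$ makes this function
  concave and increasing.  Its fleet $S_y$ has totals which are affine in
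  $y$, and
  \begin{displaymath}
    \eeu(S_y)=\frac{\eta}{M}\sum_i\max(-y_i,0).
  \end{displaymath}
  Take $\epsilon=\eta/16$.  If $y\in[-1,1]^M$, then
  $S_y=(1+\delta)S_{y'}$, where $|y_i'-y_i|\le\delta/\eta\le1/32$ for all
  $i$.  Hence a $\delta$-efficient rule accepts $S_y$ whenever
  $y\in[-1,1]^M$ has at most $M/32$ nonzero entries.

  Write one of its targets as $\langle a,y\rangle\ge-\beta$.  Let $L$ be
  the sum of the $M/32$ largest $|a_i|$.  By the last observation,
  $\beta\ge L$.  If $L=0$ the target is always met.  Otherwise the
  remaining coefficients satisfy $|a_i|\le32L/M$, so their squares sum to
  at most $1024L^2/M$.  Now let $y=\sigma/4$, where $\sigma$ has
  independent uniform signs.  The target is missed only if the remaining
  terms of $\langle a,\sigma\rangle$ sum to less than $-3L$.  By
  Hoeffding's inequality this has probability at most $e^{-9M/2048}$.
  However, with probability at least $1/2$, half or more of the signs are
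  negative.  Then $\eeu(S_y)\ge\eta/8>\epsilon$, and some target must be
  missed.  There are therefore at least $\frac12e^{9M/2048}$ targets.
\end{proof}

\section{Examples}
\label{sec:examples}

Our first example illustrates the difference between totals and targets.
The second shows why the realisations in Theorem~\ref{thm:lower} cannot
be as simple as those in Theorem~\ref{thm:targets}.

\begin{example}
  Measure time in hours.  Let the shortfall be either $600$~MW for one
  hour or $300$~MW for four hours, with equal probability.  In a system
  with no storage, the marginal EFC of~\cite{CZ} is $0.4$ per unit of
  power for a one-hour store, and $1$ for a four-hour store.  The
  following fleets are therefore each credited with $420$~MW: $300$~MW of
  each kind of store; $1050$~MW of one-hour stores; and $420$~MW of
  four-hour stores.  Their EEUs are $0$, $75$ and $90$~MWh respectively.

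  Here two totals suffice, since
  \begin{displaymath}
    \eeu(S)=\tfrac12(600-F_S(1))^++\tfrac12(1200-F_S(4))^+.
  \end{displaymath}
  Written as separate targets, the standard becomes the three conditions
  \begin{gather*}
    F_S(1)\ge600-2\epsilon,\qquad F_S(4)\ge1200-2\epsilon,\\
    F_S(1)+F_S(4)\ge1800-2\epsilon.
  \end{gather*}
  With $M$ realisations of this kind there are $M$ totals but $2^M-1$
  conditions.  The proof of Theorem~\ref{thm:targets} shows that
  exponentially many targets may be unavoidable, even when an
  over-procurement of order $M^{-2}$ is allowed.
\end{example}

\begin{example}
  Suppose that demand has a constant random depth for a random length of
  time $\tau\le1$, and is otherwise zero.  Then
  $U(F)=(D(\tau)-F(\tau))^+$.  Divide $[0,1]$ into at most $2k$ cells,
  each of length at most $1/k$ and containing $\tau$ in its interior with
  probability at most $1/k$.  Consider two fleets of total power at most
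  $1$ which are indistinguishable under the corresponding grid scheme.
  In the notation of the proof of Theorem~\ref{thm:upper},
  \begin{displaymath}
    \E\,|U(F)-U(G)|\le\frac1k\sum_I\Delta_I\le k^{-2}.
  \end{displaymath}
  Thus uncertainty about the depth and length of a flat shortfall leaves
  the deterministic bound intact.  The slower rate $k^{-5/3}$ requires
  realisations with several levels of demand, so that the fleet itself
  determines where the maximum in~\eqref{eq:U} is attained.
\end{example}

\end{document}
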